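\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\iO}{\int_\Omega}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A short proof of well-posedness and optimality conditions\\
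for a planar viscous Cahn--Hilliard--Keller--Segel model\\
with nonnegative nutrient supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gilardi, Signori and Sprekels studied the optimal control of a two-dimensional viscous
Cahn--Hilliard--Keller--Segel system with logarithmic potential and logistic source.
We give a short proof of their results, from strong well-posedness and strict separation
to the first-order optimality condition, quoting only standard linear theory and Sobolev inequalities.
A lower bound for the Neumann resolvent turns separation into a comparison argument,
and no free energy estimate or regularization of the system is needed.
The original well-posedness statement is false for some negative controls.
We prove it for nonnegative bounded controls and, more generally, for every bounded control that admits a
nonnegative strong solution. If the logistic term is continued to negative concentrations
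as $\sigma-\sigma|\sigma|$, all conclusions other than $\sigma\ge0$ hold for all bounded controls.

\vskip3mm
\noindent\textbf{Keywords:} viscous Cahn--Hilliard equation, chemotaxis, separation property,
heat semigroup, optimal control.

\vskip3mm
\noindent\textbf{AMS (MOS) Subject Classification:} 35K55, 35B50, 49J20, 49K20.
\end{abstract}

\section{Introduction}

Fix a smooth bounded domain $\Omega\subset\RR^2$, with outer normal $\boldsymbol n$, and a time $T>0$.
Write $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$.
This paper concerns the state system
\begin{alignat}{2}
 &\dt\vp-\Delta\mu+m\vp=\gamma(\vp,\sigma) &&\quad\text{in }Q,\label{I1}\\
 &\tau\dt\vp-\Delta\vp+F'(\vp)-\sigma=\mu &&\quad\text{in }Q,\label{I2}\\
 &\dt\sigma-\Delta\sigma+\dv(\sigma\nabla\vp)=\sigma-\sigma^2+u &&\quad\text{in }Q,\label{I3}\\
 &\dn\vp=\dn\mu=\dn\sigma=0 &&\quad\text{on }\Sigma,\label{I4}\\
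 &\vp(0)=\vp_0,\quad\sigma(0)=\sigma_0 &&\quad\text{in }\Omega.\label{I5}
\end{alignat}
The phase variable $\vp$ distinguishes tumor ($\vp=1$) from healthy tissue ($\vp=-1$), $\mu$ is its
chemical potential, and $\sigma$ is the concentration of a nutrient supplied at the rate~$u$.
The constant $\tau>0$ is a viscosity, $\gamma-m\vp$ is a mass source, and $F$ is the logarithmic
double-well potential. The supply is to be chosen, within pointwise bounds, so as to minimize
\begin{align}
 \cJ(u;\vp,\sigma):={}&\frac{\alpha_1}2\int_Q|\vp-\phi^Q|^2+\frac{\alpha_2}2\iO|\vp(T)-\phi^\Omega|^2
 +\frac{\alpha_3}2\int_Q|\sigma-\varsigma^Q|^2\notag\\
 &+\frac{\alpha_4}2\iO|\sigma(T)-\varsigma^\Omega|^2+\frac{\alpha_5}2\int_Q|u|^2.\label{cost}
\end{align}

The model without viscosity and control is due to Rocca, Schimperna and Signori~\cite{RSS}.
The control problem, and the theorems that we reprove, are due to Gilardi, Signori and
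Sprekels~\cite{GSS}. Their analysis rests on a global well-posedness theorem, in which $\vp$ stays
uniformly away from $\pm1$, and ends with a first-order optimality condition.
For existence they describe how to adapt~\cite{RSS}. That route passes through a regularized system,
a free energy estimate involving $\sigma\ln\sigma$, weak solutions, and several levels of higher regularity,
at the end of which separation is obtained from the growth condition $|F''|\le e^{C(1+|F'|)}$.
The control part of~\cite{GSS} uses separate estimates for differences of solutions, for the
linearized system and for the Taylor remainder, and a further regularization for the adjoint system.
Later work on related models, such as \cite{CGSS,GHW}, also starts from the free energy.

Our proof takes separation first. With $R:=(I-\tau\Delta)^{-1}$, equations \eqref{I1}--\eqref{I2} become
\[
 \tau\dt\vp-\Delta\vp+\beta(\vp)=R\beta(\vp)+O(1+\|\sigma\|_\infty),
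\]
where $\beta$ is the singular increasing part of $F'$. The operator $R$ is an average that gives a
definite weight to every part of $\Omega$. Since the mean of $\vp$ stays away from $\pm1$,
this average reduces a large supremum of $|\beta(\vp)|$ by a fixed factor. With
$N:=1+\|\sigma\|_\infty$, the comparison principle and Duhamel's formula then give in turn
\begin{equation}\label{chain}
 \|\beta(\vp)\|_\infty\le cN,\qquad\|\nabla\vp\|_\infty\le cN^{1/2},\qquad N\le cN^{5/6}.
\end{equation}
The last step needs only an elementary $L^2$ bound on $\sigma$. Thus the local solution given by the
contraction principle is global. For the control problem, a single bilinear form yields uniqueness,
continuous dependence and differentiability, and its transpose is the adjoint system.

Several ingredients are borrowed. The viscous Cahn--Hilliard equation was treated as a semilinear second-order
equation by Elliott and Stuart~\cite{ES}. Separation by comparison in the viscous case goes back to
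Miranville and Zelik~\cite{MZ}, and was extended to a chemotaxis model by He~\cite{He};
in those papers the nonlocal terms are first controlled by energy estimates.
The lower bound for $R$ is Doeblin's condition from the theory of Markov chains, and is familiar in
chemotaxis with singular sensitivity~\cite{FWY}. The $L^2$ bound on $\sigma$ and the use of a sublinear
inequality for $\|\sigma\|_\infty$ are standard for Keller--Segel systems; see \cite{OTYM,BBTW}.
The adjoint variable $z=p+\tau q$ is taken from~\cite{GSS}.
Our contribution is the direct proof of the first bound in \eqref{chain} and its use to close the other two.
The method needs $\tau>0$, so it does not replace the nonviscous theory of \cite{RSS,CGSS,GHW}.

One correction is unavoidable. Theorem~2.1 of~\cite{GSS} asserts $\sigma\ge0$ for every bounded $u$,
and this can fail when $u<0$. We therefore write the logistic term as $\sigma-\sigma|\sigma|$,
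which changes nothing for $\sigma\ge0$, and treat all bounded controls. This gives the
theorem of~\cite{GSS} in every case in which a solution of the asserted kind exists,
in particular for $u\ge0$; see Remark~\ref{R:sign}.

\section{Statement of the problem and results}

The set $\Omega\subset\RR^2$ is open, bounded, connected and smooth. We put
\[
 H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\dn v=0\},
\]
and use the Hilbert triplet $(V,H,V^*)$. The norms of $H$ and $L^q(\Omega)$ are $\|\cdot\|$ and
$\|\cdot\|_q$. For functions of space and time, $\|\cdot\|_\infty$ is the essential supremum in both
variables. The spatial mean of $v$ is $v_\Omega$. For $v,w\in V$ and $\bg\in H\times H$, set
\[
 \langle Av,w\rangle:=\iO\nabla v\cdot\nabla w,\qquad\langle\dv\bg,w\rangle:=-\iO\bg\cdot\nabla w .
\]
Thus $A=-\Delta$ on $W$, and both operators incorporate the no-flux condition.

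The assumptions on the structure are those of~\cite{GSS}:
\begin{align}
 &\tau>0,\quad m>0,\quad c_0>1,\label{A1}\\
 &\gamma\in C^2(\RR^2)\text{ has bounded derivatives of order one and two, and }\sup|\gamma|<m,\label{A2}\\
 &F(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-c_0s^2\quad\text{for }|s|<1.\label{A3}
\end{align}
For the data we fix $M>0$ and assume
\begin{equation}\label{A4}
 \|u\|_{L^\infty(Q)}\le M,\qquad\vp_0\in H^3(\Omega)\cap W,\quad\|\vp_0\|_\infty<1,\qquad
 \sigma_0\in V\cap L^\infty(\Omega).
\end{equation}
We abbreviate
\[
 \beta(s):=\ln\frac{1+s}{1-s}=F'(s)+2c_0s,\qquad\ell(s):=s-s|s|,
\]
and note that $\ell'(s)=1-2|s|$ is Lipschitz continuous. The state system, with equations in $V^*$ for
almost every time, is
\begin{align}
 &\dt\vp+A\mu+m\vp=\gamma(\vp,\sigma),\label{S1}\\
 &\tau\dt\vp+A\vp+F'(\vp)-\sigma=\mu,\label{S2}\\
 &\dt\sigma+A\sigma+\dv(\sigma\nabla\vp)=\ell(\sigma)+u,\label{S3}\\
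 &\vp(0)=\vp_0,\quad\sigma(0)=\sigma_0.\label{S4}
\end{align}

\begin{theorem}\label{T:wp}
Under \eqref{A1}--\eqref{A4}, problem \eqref{S1}--\eqref{S4} has exactly one solution with
$\|\vp\|_\infty<1$ and
\begin{equation}\label{reg}
\begin{aligned}
 &\vp\in W^{1,\infty}(0,T;V)\cap H^1(0,T;W)\cap L^\infty(0,T;H^3(\Omega)),\qquad\mu\in L^\infty(0,T;W),\\
 &\sigma\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W)\cap L^\infty(Q).
\end{aligned}
\end{equation}
The equations and the boundary conditions \eqref{I4} hold almost everywhere.
The sum of the norms in \eqref{reg} is at most $K_1$, and
\begin{equation}\label{sep}
 |\vp|\le1-\delta_0\quad\text{in }Q,
\end{equation}
where $K_1$ and $\delta_0\in(0,1)$ depend only on the structure, $\Omega$, $T$, the initial data and~$M$.
If $\sigma_0\ge0$ and $u\ge0$, then $\sigma\ge0$, and so $(\vp,\mu,\sigma)$ solves \eqref{I1}--\eqref{I5}.
\end{theorem}

Differences of solutions are measured in $\cY:=\cY_1\times L^2(0,T;W)\times\cY_0$, where
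\begin{align*}
 \cY_1&:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W),\\
 \cY_0&:=H^1(0,T;V^*)\cap C^0([0,T];H)\cap L^2(0,T;V).
\end{align*}
We write $\cS(u):=(\vp,\mu,\sigma)$ for $u\in\cU:=L^\infty(Q)$.

\begin{theorem}\label{T:cd}
Under the same assumptions there is $K_2$, with the same dependences as $K_1$, such that
\[
 \|\cS(u_1)-\cS(u_2)\|_\cY\le K_2\|u_1-u_2\|_{L^2(Q)}\qquad\text{whenever }\|u_1\|_\infty,\|u_2\|_\infty\le M.
\]
\end{theorem}

For the control problem we assume
\begin{equation}\label{A5}
 \alpha_i\ge0,\quad\phi^Q,\varsigma^Q\in L^2(Q),\quad\phi^\Omega,\varsigma^\Omega\in H,\quad
 u_{\min},u_{\max}\in\cU,\quad u_{\min}\le u_{\max},
\end{equation}
set $\Uad:=\{u\in\cU:u_{\min}\le u\le u_{\max}\text{ a.e.}\}$, and seek to
\begin{equation}\label{CP}
 \text{minimize }\cJ(u;\vp,\sigma)\text{ over }u\in\Uad,\text{ where }(\vp,\mu,\sigma)=\cS(u).
\end{equation}
We show that a minimizer $u^*$ exists and that every minimizer satisfies
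\begin{equation}\label{VI}
 \int_Q(r+\alpha_5u^*)(u-u^*)\ge0\qquad\text{for every }u\in\Uad,
\end{equation}
with $r$ given by the adjoint system \eqref{D1}--\eqref{D4}.

\begin{remark}\label{R:sign}
Take $\sigma_0=0$ and $u=-1$, as allowed in \cite[Theorem~2.1]{GSS}. Averaging \eqref{I3} gives
\[
 \sigma_\Omega'\le\sigma_\Omega-\sigma_\Omega^2-1=-(\sigma_\Omega-\tfrac12)^2-\tfrac34 .
\]
So $\sigma_\Omega$ becomes negative at once, and \eqref{I1}--\eqref{I5} has no solution in the class
\eqref{reg} if $T\ge2\pi/\sqrt3$. Some correction is therefore necessary.

On the other hand, the solutions considered in~\cite{GSS} are exactly the solutions in
Theorem~\ref{T:wp} with $\sigma\ge0$. Whenever one exists it equals $\cS(u)$, and
Theorems~\ref{T:wp} and~\ref{T:cd} give all the conclusions of \cite[Theorems~2.1 and~2.2]{GSS}.
Likewise, if every admissible control has such a state, for instance if $\sigma_0\ge0$ and $u_{\min}\ge0$,
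then \eqref{CP} is the control problem of~\cite{GSS} and \eqref{VI} is its optimality condition.
\end{remark}

Section~\ref{STATE} proves Theorems~\ref{T:wp} and~\ref{T:cd}, and Section~\ref{CONTROL} treats \eqref{CP}.
We use elliptic regularity for $A$, the Sobolev embeddings, and Ladyzhenskaya's inequality
$\|v\|_4^2\le c\|v\|\|v\|_V$, which gives
\begin{equation}\label{L4}
 L^\infty(0,T;H)\cap L^2(0,T;V)\hookrightarrow L^4(Q).
\end{equation}
We also quote three facts from linear parabolic theory.

\step{(T1) Lions' theorem \cite[Chapter~3]{LM}}
Let $(\cV,\cH,\cV^*)$ be a separable Hilbert triplet. Let $a(t;\cdot,\cdot)$ be bilinear forms on $\cV$,
measurable in $t$ and uniformly bounded, with $a(t;v,v)\ge\alpha\|v\|_\cV^2-C\|v\|_\cH^2$ and $\alpha>0$.
For $g\in L^2(0,T;\cV^*)$ and $y_0\in\cH$, the problem
$\langle\dt y,v\rangle+a(t;y,v)=\langle g,v\rangle$ for all $v\in\cV$, $y(0)=y_0$, has a unique solution in
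$H^1(0,T;\cV^*)\cap L^2(0,T;\cV)\subset C^0([0,T];\cH)$. The norm of the solution operator is bounded in terms of
$T$ and the constants above. The product rule holds for the $\cH$-inner product of two functions in this space.

\step{(T2) The heat equation}
Let $P_t:=e^{-tA}$. The solution of $\dt v+Av=g$, $v(0)=v_0$ given by (T1) is
$v(t)=P_tv_0+\int_0^tP_{t-s}g(s)\,ds$. If $v_0\in V$ and $g\in L^2(Q)$, then
$\|v\|_{\cY_1}\le c(\|v_0\|_V+\|g\|_{L^2(Q)})$. The equation $\tau\dt v+Av=g$ is covered by rescaling time.

\step{(T3) Smoothing}
The operators $P_t$ preserve positivity and constants, so they are contractions in $L^\infty(\Omega)$.
By \cite[Lemma~1.3\,(i),(ii)]{Win}, there are $C,\nu>0$ such that, for $t>0$ and $1\le q\le p\le\infty$,
\begin{align}
 \|P_tv-v_\Omega\|_p&\le C\bigl(1+t^{-(1/q-1/p)}\bigr)e^{-\nu t}\|v\|_q,\label{W1}\\
 \|\nabla P_tv\|_p&\le C\bigl(1+t^{-1/2-(1/q-1/p)}\bigr)e^{-\nu t}\|v\|_q.\label{W2}
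\end{align}
Hence, on bounded time intervals,
\begin{equation}\label{sm}
\begin{gathered}
 \|P_tv\|_\infty\le ct^{-1/q}\|v\|_q,\qquad\|\nabla P_tv\|_\infty\le ct^{-1/2}\|v\|_\infty,\\
 \|P_t\dv\bg\|_\infty\le ct^{-1/2-1/q}\|\bg\|_q\quad(q\ge2).
\end{gathered}
\end{equation}
The last estimate is the dual of \eqref{W2} from $L^1$ to $L^{q'}$. Since $P_t$ commutes with $A$ and is a
contraction in $V$, we also have
\begin{equation}\label{init}
 \|\nabla P_t\vp_0\|_\infty\le c\|P_t\vp_0\|_{H^3(\Omega)}\le c\|\vp_0\|_{H^3(\Omega)}.
\end{equation}

Unless stated otherwise, $c$ denotes a constant with the dependences allowed for $K_1$.
When we work on a subinterval $[0,T']$ of $[0,T]$, it does not depend on $T'$.

\section{The state system}\label{STATE}

We begin by eliminating the chemical potential. Set
\[
 R:=(I+\tau A)^{-1}=\int_0^\infty e^{-s}P_{\tau s}\,ds,\qquad K:=AR=\tau^{-1}(I-R).
\]
Both operators are symmetric in $H$ and bounded in $H$, $V$ and $L^\infty(\Omega)$. Moreover, $R$ is bounded
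from $H$ to $W$, $R1=1$, and $RA=K$ on $V$. Let $\vp\in\cY_0$, $\mu\in L^2(0,T;V)$ and $f_1,f_2\in L^2(Q)$.
The pair of equations $\dt\vp+A\mu=f_1$, $\tau\dt\vp+A\vp+f_2=\mu$ is equivalent to
\begin{equation}\label{elim}
 \mu=R(A\vp+\tau f_1+f_2),\qquad\tau\dt\vp+A\vp=K\vp+\tau Rf_1-\tau Kf_2 .
\end{equation}
Indeed, subtracting the second equation from $\tau$ times the first gives the formula for $\mu$.
Inserting it into the second gives the other identity, and both steps are reversible.
So \eqref{S1}--\eqref{S2} amount to a formula for $\mu$ and the equation
\begin{equation}\label{red}
 \tau\dt\vp+A\vp=f(\vp,\sigma):=K\vp+\tau R\bigl(\gamma(\vp,\sigma)-m\vp\bigr)-(I-R)\bigl(F'(\vp)-\sigma\bigr).
\end{equation}

\subsection{Existence}

A \emph{bounded solution on $[0,T']$} is a pair $\vp,\sigma\in H^1(0,T';V^*)\cap L^2(0,T';V)$ with $|\vp|<1$
that solves \eqref{red}, \eqref{S3}, \eqref{S4} and has finite \emph{size}
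\[
 \|\beta(\vp)\|_\infty+\|\nabla\vp\|_\infty+\|\sigma\|_\infty .
\]
The first two lemmas reduce existence to an a priori bound on the size.

\begin{lemma}\label{L:loc}
If $\|\vp_0\|_{H^3(\Omega)}+\|\beta(\vp_0)\|_\infty+\|\sigma_0\|_\infty\le L$, then a bounded solution exists on
$[0,\min\{T_L,T\}]$, where $T_L>0$ depends on the data only through $L$ and $M$.
\end{lemma}

\begin{proof}
Define $\delta$ by $\beta(1-2\delta)=L$. Give pairs of functions on $\Omega\times(0,T')$ the norm
$\|\vp\|_\infty+\|\nabla\vp\|_\infty+\|\sigma\|_\infty$. On the closed ball of radius $\delta$ about
$(P_{t/\tau}\vp_0,P_t\sigma_0)$, consider the map sending $(\vp,\sigma)$ to
\[
 \Bigl(P_{t/\tau}\vp_0+\frac1\tau\int_0^tP_{(t-s)/\tau}f(\vp,\sigma)\,ds,\ \
 P_t\sigma_0+\int_0^tP_{t-s}\bigl(\ell(\sigma)+u-\dv(\sigma\nabla\vp)\bigr)\,ds\Bigr).
\]
In this ball $|\vp|\le1-\delta$, and $\sigma$ and $\nabla\vp$ are bounded in terms of $L$, by \eqref{init}.
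Hence $f(\vp,\sigma)$, $\ell(\sigma)+u$ and $\sigma\nabla\vp$ are bounded Lipschitz maps from the ball
into $L^\infty$, with constants controlled by $L$ and $M$. By \eqref{sm} with $q=\infty$, the time integrals
multiply these constants by at most $c\sqrt{T'}$. For small $T'$ the map is therefore a contraction of the ball.
Its fixed point is a bounded solution by (T2).
\end{proof}

\begin{lemma}\label{L:reg}
A bounded solution on $[0,T']$, with $\mu$ given by \eqref{elim}, has the regularity \eqref{reg} on $[0,T']$.
The norms are bounded in terms of its size and the quantities allowed for~$K_1$.
\end{lemma}

\begin{proof}
Since $f:=f(\vp,\sigma)$ is bounded, (T2) bounds $\vp$ in $\cY_1$. Since $\sigma\nabla\vp$ and $\ell(\sigma)+u$ are
bounded, (T1) bounds $\sigma$ in $L^2(0,T';V)$. Then
$\dv(\sigma\nabla\vp)=\nabla\sigma\cdot\nabla\vp+\sigma\Delta\vp$ is bounded in $L^2(0,T';H)$, and (T2) bounds
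$\sigma$ in $\cY_1$.

By the chain rule, $f$ is now bounded in $H^1(0,T';H)\cap L^\infty(0,T';V)$. Let $w\in\cY_1$ solve
\[
 \tau\dt w+Aw=\dt f,\qquad\tau w(0)=f(\vp_0,\sigma_0)-A\vp_0\in V .
\]
Integration in time shows that $\vp_0+\int_0^tw$ solves the same heat problem as $\vp$. So $\dt\vp=w$ is bounded
in $\cY_1$. Finally, $A\vp=f-\tau w$ is bounded in $L^\infty(0,T';V)$. This bounds $\vp$ in
$L^\infty(0,T';H^3(\Omega))$ and, by \eqref{elim}, $\mu$ in $L^\infty(0,T';W)$.
\end{proof}

This regularity justifies the tests below. The next lemma is the main step.

\begin{lemma}\label{L:sep}
Every bounded solution satisfies $\|\beta(\vp)\|_\infty\le cN$, where $N:=1+\|\sigma\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{W1} with $q=1$ and $p=\infty$, there is $t_1>0$ such that $P_tv\ge v_\Omega/2$ for all $t\ge t_1$ and all
$v\ge0$. The integral formula for $R$ gives
\begin{equation}\label{doe}
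 Rv\ge\kappa\,v_\Omega\quad\text{for }v\ge0,\qquad\kappa:=\tfrac12e^{-t_1/\tau}.
\end{equation}
Averaging \eqref{S1} gives $\vp_\Omega'+m\vp_\Omega=\gamma(\vp,\sigma)_\Omega$, whence
\[
 |\vp_\Omega|\le\rho:=\max\{\|\vp_0\|_\infty,\ m^{-1}\sup|\gamma|\}<1 .
\]
Put $\rho_1:=(1+\rho)/2$ and $B:=\max\{\|\beta(\vp)\|_\infty,\beta(\rho_1)\}<\infty$. We have pointwise
\[
 B-\beta(\vp)\ge\tfrac12\bigl(B-\beta(\rho_1)\bigr)(\rho_1-\vp).
\]
Indeed, where $\vp\ge\rho_1$ the right-hand side is nonpositive, and elsewhere $\beta(\vp)\le\beta(\rho_1)$ and
$\rho_1-\vp\le2$. Take means and apply \eqref{doe} to $v=B-\beta(\vp)\ge0$. With
$\theta:=\kappa(\rho_1-\rho)/2\in(0,1)$, we get $B-R\beta(\vp)\ge\theta(B-\beta(\rho_1))$.
Since $\beta$ is odd, the same argument applies to $-\vp$. Thus
\[
 |R\beta(\vp)|\le(1-\theta)B+\beta(\rho_1).
\]
Apart from $R\beta(\vp)-\beta(\vp)$, all terms of $f(\vp,\sigma)$ are bounded by $cN$. Hence \eqref{red} gives
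\[
 |\tau\dt\vp+A\vp+\beta(\vp)|\le(1-\theta)B+\beta(\rho_1)+cN=:\beta(k),
\]
which defines $k\in[\rho_1,1)$. Testing by $(\vp-k)^+$ and $-(-\vp-k)^+$, and using that $\beta$ increases,
we find $\frac d{dt}\|(\pm\vp-k)^+\|^2\le0$. As $|\vp_0|\le k$, it follows that $|\vp|\le k$. Therefore
\[
 B\le\beta(k)=(1-\theta)B+\beta(\rho_1)+cN,
\]
and so $B\le cN$.
\end{proof}

\begin{lemma}\label{L:ap}
The size of every bounded solution is at most $c$.
\end{lemma}

\begin{proof}
We bound $\sigma$ in $H$, and then derive the last two inequalities in \eqref{chain}.

\step{The $L^2$ bound}
Test \eqref{S3} by $j_\eps'(\sigma)$, where $j_\eps(s)=(s^2+\eps^2)^{1/2}$, and integrate in time.
The diffusion term is nonnegative. The drift term has integrand
$\sigma j_\eps''(\sigma)\nabla\vp\cdot\nabla\sigma$ and vanishes as $\eps\to0$, because $sj_\eps''(s)$ is
bounded by $1$ and tends to $0$ pointwise. We obtain
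\[
 \|\sigma(t)\|_1+\int_0^t\|\sigma\|^2\le c+\int_0^t\|\sigma\|_1,
\]
so $\int_0^{T'}\|\sigma\|^2\le c$ by Gronwall's lemma. Next, test \eqref{S1} by $\vp$ and \eqref{S2} by $A\vp$,
and add. The terms with $\mu$ cancel. Since $\iO\beta(\vp)A\vp\ge0$ and $|\vp|<1$,
\[
 \frac12\frac d{dt}\bigl(\|\vp\|^2+\tau\|\nabla\vp\|^2\bigr)+\|A\vp\|^2
 \le c+\iO(\sigma+2c_0\vp)A\vp\le c+\|\sigma\|^2+\frac12\|A\vp\|^2 .
\]
Hence $\int_0^{T'}\|A\vp\|^2\le c$. Finally, test \eqref{S3} by $\sigma$. By Ladyzhenskaya's inequality,
\[
 \iO\sigma\nabla\vp\cdot\nabla\sigma=\frac12\iO\sigma^2A\vp\le\|\sigma\|_V^2+c\|A\vp\|^2\|\sigma\|^2 .
\]
Thus $\frac d{dt}\|\sigma\|^2\le c+c(1+\|A\vp\|^2)\|\sigma\|^2$, and $\|\sigma(t)\|\le c$ for all $t$.
By interpolation,
\begin{equation}\label{L3}
 \|\sigma(t)\|_3\le cN^{1/3}.
\end{equation}

\step{The uniform bounds}
Write \eqref{red} as $\tau\dt\vp+A\vp+N\vp=f(\vp,\sigma)+N\vp$. By Lemma~\ref{L:sep} and $|\vp|<1$, the
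right-hand side is bounded by $cN$. Duhamel's formula, \eqref{sm} and \eqref{init} give
\begin{equation}\label{grad}
 \|\nabla\vp\|_\infty\le c+cN\int_0^\infty e^{-Ns}s^{-1/2}\,ds\le cN^{1/2}.
\end{equation}
By \eqref{L3} and \eqref{grad}, at almost every time
\[
 \|\sigma\nabla\vp\|_3\le cN^{5/6},\qquad\|\ell(\sigma)+u\|_{3/2}\le c\bigl(1+\|\sigma\|_3^2\bigr)\le cN^{2/3}.
\]
Duhamel's formula for \eqref{S3} and \eqref{sm} now yield
\[
 N\le1+\|\sigma_0\|_\infty+c\int_0^T\bigl(s^{-5/6}N^{5/6}+s^{-2/3}N^{2/3}\bigr)\,ds\le cN^{5/6}.
\]
Since $N$ is finite, $N\le c$. Lemma~\ref{L:sep} and \eqref{grad} bound the rest of the size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:wp}, except uniqueness]
By Lemmas~\ref{L:reg} and~\ref{L:ap}, a bounded solution on $[0,T']$ satisfies the estimates of the theorem
on that interval, with constants independent of $T'$. It is continuous with values in $V\times V$,
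so the bounds that hold for almost every time also hold at $T'$, by weak compactness.
Thus $(\vp(T'),\sigma(T'))$ satisfies \eqref{A4} and the hypothesis of Lemma~\ref{L:loc}, with $L$ independent of
$T'$. Starting from the local solution, we can therefore continue in steps of fixed length until we reach~$T$.
By \eqref{reg}, all terms in the equations belong to $L^2(Q)$ and $\vp,\mu,\sigma\in L^2(0,T;W)$, so the equations
and boundary conditions hold almost everywhere.

If $\sigma_0\ge0$ and $u\ge0$, test \eqref{S3} by $v:=\min\{\sigma,0\}$. Then
\[
 \frac12\frac d{dt}\|v\|^2+\|\nabla v\|^2\le\iO v\nabla\vp\cdot\nabla v+\|v\|^2\le\|\nabla v\|^2+c\|v\|^2,
\]
and $v(0)=0$ forces $v=0$.
\end{proof}

\subsection{Uniqueness and continuous dependence}

The remaining estimates all come from the linear system
\begin{equation}\label{lin}
\begin{aligned}
 &\dt\psi+A\eta+m\psi=\lambda_1\psi+\lambda_2\zeta+h_1,\\
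 &\tau\dt\psi+A\psi+\lambda\psi-\zeta+h_2=\eta,\\
 &\dt\zeta+A\zeta+\dv(\zeta\bb+\lambda_3\nabla\psi)=\lambda_4\zeta+h_3,\qquad\psi(0)=\zeta(0)=0 .
\end{aligned}
\end{equation}
With it we associate the following bilinear form on $\cV:=V\times V$:
\begin{align}
 a\bigl(t;(\psi,\zeta),(z,r)\bigr):={}&\frac1\tau\iO(\nabla\psi\cdot\nabla z-\psi Kz)+\iO(\lambda\psi-\zeta)Kz\notag\\
 &+\iO\bigl((m-\lambda_1)\psi-\lambda_2\zeta\bigr)Rz\notag\\
 &+\iO(\nabla\zeta-\zeta\bb-\lambda_3\nabla\psi)\cdot\nabla r-\iO\lambda_4\zeta r.\label{form}
\end{align}

\begin{lemma}\label{L:lin}
Let $\lambda,\lambda_1,\dots,\lambda_4$ and the vector field $\bb$ be measurable and bounded by $L>0$ in $Q$.
\begin{itemize}
\item[\rm(i)] For $h_1,h_2\in L^2(Q)$ and $h_3\in L^2(0,T;V^*)$, system \eqref{lin} has a unique solution in
$\cY_0\times L^2(0,T;V)\times\cY_0$. With $C_L$ depending only on $L,\tau,m,\Omega,T$, it satisfies
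\[
 \|(\psi,\eta,\zeta)\|_\cY\le C_L\bigl(\|h_1\|_{L^2(Q)}+\|h_2\|_{L^2(Q)}+\|h_3\|_{L^2(0,T;V^*)}\bigr).
\]
\item[\rm(ii)] For $g_1,g_2\in L^2(Q)$ and $g_3,g_4\in H$, there is a unique $(z,r)\in\cY_0\times\cY_0$ such that
$(z,r)(T)=(g_3,g_4)$ and, for all $v=(v_1,v_2)\in\cV$ and almost every $t$,
\begin{equation}\label{back}
 -\langle\dt(z,r),v\rangle+a\bigl(t;v,(z,r)\bigr)=\iO(g_1v_1+g_2v_2).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{elim}, the equations in \eqref{lin} are equivalent to a formula for $\eta$ together with
\begin{equation}\label{forw}
 \langle\dt(\psi,\zeta),v\rangle+a\bigl(t;(\psi,\zeta),v\bigr)=\iO(Rh_1-Kh_2)v_1+\langle h_3,v_2\rangle
 \quad\text{for all }v\in\cV .
\end{equation}
Let $\eps:=1/(L\sqrt\tau)$ and consider the rescaled form $a(t;(\eps\psi,\zeta),(z/\eps,r))$.
For $(z,r)=(\psi,\zeta)$, its terms with two gradients are
\[
 \frac1\tau\|\nabla\psi\|^2+\|\nabla\zeta\|^2-\eps\iO\lambda_3\nabla\psi\cdot\nabla\zeta
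 \ge\frac1{2\tau}\|\nabla\psi\|^2+\frac12\|\nabla\zeta\|^2 .
\]
All other terms are bounded by $C_L\|(\psi,\zeta)\|_{H\times H}\|(\psi,\zeta)\|_\cV$. So (T1) applies to the
rescaled form and, after reversing time, to its transpose. The rescaling multiplies the first components of
the unknown and of the test function by reciprocal constants, so it leaves the time derivative terms unchanged.
This proves (ii) and the unique solvability in (i), with a bound for $\psi$ and $\zeta$ in $\cY_0$.
Now \eqref{elim} bounds $\tau\dt\psi+A\psi$ in $L^2(Q)$. Then (T2) bounds $\psi$ in $\cY_1$, and \eqref{elim}
bounds $\eta$ in $L^2(0,T;W)$.
\end{proof}

\begin{proof}[Proof of uniqueness and of Theorem~\ref{T:cd}]
Let $(\vp_i,\mu_i,\sigma_i)$, $i=1,2$, be solutions for the controls $u_i$, with \eqref{reg} and
$\|\vp_i\|_\infty<1$. Their difference solves \eqref{lin} with
\[
 h_1=h_2=0,\qquad h_3=u_1-u_2,\qquad\bb=\nabla\vp_1,\qquad\lambda_3=\sigma_2,
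\]
and with $\lambda,\lambda_1,\lambda_2,\lambda_4$ equal to the averages of $F'',\gamma_\vp,\gamma_\sigma,\ell'$
along the segment from $(\vp_2,\sigma_2)$ to $(\vp_1,\sigma_1)$. These coefficients are bounded, so
Lemma~\ref{L:lin}(i) gives uniqueness. Both solutions are then the ones constructed above.
Hence the coefficients are bounded by $c$, and the same lemma gives Theorem~\ref{T:cd}.
\end{proof}

\section{The control problem}\label{CONTROL}

In this section we assume \eqref{A1}--\eqref{A3}, the conditions on the initial data in \eqref{A4},
and~\eqref{A5}.

\subsection{Existence of an optimal strategy}

\begin{theorem}
Problem \eqref{CP} has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence $u_n$. By Theorem~\ref{T:wp}, along a subsequence $u_n\to u^*\in\Uad$ weakly in
$L^2(Q)$, and the states converge weakly or weakly star in the Sobolev and Lebesgue spaces in \eqref{reg}.
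By the Arzel\`a--Ascoli theorem, we may also assume that $(\vp_n,\sigma_n)$ converges in $C^0([0,T];V\times H)$.
In view of \eqref{sep} and the uniform bounds on $\sigma_n$ and $\nabla\vp_n$, all nonlinear terms converge in
$L^2(Q)$. So the limit is a bounded solution, and it equals $\cS(u^*)$. The first four terms of $\cJ$ converge and
the last is weakly lower semicontinuous. Hence $u^*$ is optimal.
\end{proof}

\subsection{The control-to-state mapping}

Given $u\in\cU$ and $(\vp,\mu,\sigma)=\cS(u)$, choose
\begin{equation}\label{coef}
\begin{gathered}
 \lambda=F''(\vp),\qquad\lambda_1=\gamma_\vp(\vp,\sigma),\qquad\lambda_2=\gamma_\sigma(\vp,\sigma),\\
 \lambda_3=\sigma,\qquad\lambda_4=\ell'(\sigma),\qquad\bb=\nabla\vp .
\end{gathered}
\end{equation}

\begin{theorem}\label{T:fr}
The map $\cS:\cU\to\cY$ is Fr\'echet differentiable. The triplet $D\cS(u)h$ is the solution of \eqref{lin} with
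coefficients \eqref{coef} and $(h_1,h_2,h_3)=(0,0,h)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:lin}, this solution $(\psi,\eta,\zeta)$ depends linearly and continuously on~$h$.
Let $\|h\|_\infty\le1$, take $M=\|u\|_\infty+1$, and put $(\bar\vp,\bar\mu,\bar\sigma):=\cS(u+h)-\cS(u)$.
Then $(\bar\vp-\psi,\bar\mu-\eta,\bar\sigma-\zeta)$ solves \eqref{lin} with coefficients \eqref{coef} and
\begin{align*}
 h_1&=\gamma(\vp+\bar\vp,\sigma+\bar\sigma)-\gamma(\vp,\sigma)-\lambda_1\bar\vp-\lambda_2\bar\sigma,\\
 h_2&=F'(\vp+\bar\vp)-F'(\vp)-\lambda\bar\vp,\\
 h_3&=\ell(\sigma+\bar\sigma)-\ell(\sigma)-\lambda_4\bar\sigma-\dv(\bar\sigma\nabla\bar\vp).
\end{align*}
The functions $\nabla\gamma$ and $\ell'$ are Lipschitz, and so is $F''$ on $[-1+\delta_0,1-\delta_0]$.
Hence the three Taylor remainders are bounded pointwise by $c(\bar\vp^2+\bar\sigma^2)$.
Lemma~\ref{L:lin}(i), \eqref{L4} and Theorem~\ref{T:cd} give
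\begin{align*}
 \|\cS(u+h)-\cS(u)-(\psi,\eta,\zeta)\|_\cY
 &\le c\bigl(\|\bar\vp\|_{L^4(Q)}^2+\|\nabla\bar\vp\|_{L^4(Q)}^2+\|\bar\sigma\|_{L^4(Q)}^2\bigr)\\
 &\le c\|h\|_{L^2(Q)}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{First-order optimality conditions}

Let $u^*$ solve \eqref{CP}, let $(\vp^*,\mu^*,\sigma^*)=\cS(u^*)$, and evaluate \eqref{coef} at this state.
Set\footnote{In \cite{GSS} the weights $\alpha_2$ and $\alpha_3$ are interchanged in the definitions of $g_2$ and
$g_3$. The choice here is the one that matches \eqref{cost}.}
\begin{alignat*}{2}
 g_1&:=\alpha_1(\vp^*-\phi^Q),&\qquad g_2&:=\alpha_3(\sigma^*-\varsigma^Q),\\
 g_3&:=\alpha_2(\vp^*(T)-\phi^\Omega),&\qquad g_4&:=\alpha_4(\sigma^*(T)-\varsigma^\Omega).
\end{alignat*}
The adjoint system, with equations in $V^*$, is
\begin{align}
 &-\dt(p+\tau q)+Aq+(m-\lambda_1)p+\lambda q+\dv(\sigma^*\nabla r)=g_1,\label{D1}\\
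 &Ap=q,\label{D2}\\
 &-\dt r+Ar-\lambda_2p-q+(2|\sigma^*|-1)r-\nabla\vp^*\cdot\nabla r=g_2,\label{D3}\\
 &(p+\tau q)(T)=g_3,\quad r(T)=g_4.\label{D4}
\end{align}
When $\sigma^*\ge0$, these are the equations of~\cite{GSS}.

\begin{theorem}\label{T:adj}
System \eqref{D1}--\eqref{D4} has a unique solution with $p,q\in L^2(0,T;V)$ and $p+\tau q,\ r\in\cY_0$.
\end{theorem}

\begin{proof}
The relations $z=p+\tau q$ and \eqref{D2} hold if and only if $p=Rz$ and $q=Kz$. In that case
\[
 \frac1\tau\iO(\nabla v_1\cdot\nabla z-v_1Kz)=\iO\nabla v_1\cdot\nabla q\qquad\text{for all }v_1\in V .
\]
By \eqref{form}, equation \eqref{back} with $v=(v_1,0)$ is therefore \eqref{D1}, and with $v=(0,v_2)$ it is \eqref{D3}.
Since $R$ and $K$ are bounded in $V$, the claim is Lemma~\ref{L:lin}(ii).
\end{proof}

\begin{theorem}
Every solution $u^*$ of \eqref{CP} satisfies \eqref{VI}, with $r$ from Theorem~\ref{T:adj}.
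For $\alpha_5>0$, this says that $u^*$ is the projection of $-r/\alpha_5$ onto $\Uad$ in $L^2(Q)$.
\end{theorem}

\begin{proof}
Let $u\in\Uad$, $h:=u-u^*$ and $(\psi,\eta,\zeta):=D\cS(u^*)h$. Since $\Uad$ is convex, the derivative of the cost
at $u^*$ in the direction $h$ is nonnegative. By Theorem~\ref{T:fr}, this reads
\[
 \int_Q(g_1\psi+g_2\zeta)+\iO\bigl(g_3\psi(T)+g_4\zeta(T)\bigr)+\alpha_5\int_Qu^*h\ge0 .
\]
Test \eqref{forw} by $(z,r)$ and \eqref{back} by $(\psi,\zeta)$, and subtract. The form $a$ drops out, leaving
\[
 \frac d{dt}\iO(\psi z+\zeta r)=\iO hr-\iO(g_1\psi+g_2\zeta).
\]
Integration over $(0,T)$ shows that the first two integrals in the inequality add up to $\int_Qhr$.
This is \eqref{VI}. The last assertion is the variational characterization of the projection onto a closed convex set.
\end{proof}

\end{document}
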